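\documentclass[amsmath,amssymb,preprint,aps]{revtex4-1}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Undecidability of synchronization in signed networks of hybrid oscillators in the weak-coupling limit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For weakly coupled smooth oscillators, the first-order stability of synchrony on any network is an eigenvalue problem. For hybrid oscillators, the phase coupling function generally has a corner at zero phase difference, and no comparable criterion is known. Here we prove that no general algorithmic criterion exists. We fix any linearly stable hybrid limit cycle with transversal switching, and any diffusive coupling whose two slopes $a$ and $b$ at the corner are unequal and have the same sign. If links of both signs are allowed, it is undecidable whether synchrony is locally exponentially stable, uniformly in the weak-coupling limit. This holds for a fixed number of oscillators, with weights that are integer polynomials in $b/a$. When $b/a$ is rational, it also holds for networks of unrestricted size with weights $0$ and $\pm1$. The growth exponent of the first-order phase equation cannot even be approximated. The results apply to the glued Stuart-Landau oscillator, and they imply that stability is undecidable for continuous, piecewise-linear differential equations.
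\end{abstract}

\maketitle

\section{Introduction}

Spiking neurons, walking machines and switching circuits produce rhythms in which smooth motion is interrupted by discrete events. Such rhythms are modeled by limit cycles of hybrid dynamical systems. Shirasaka, Kurebayashi and Nakao~\cite{SKN} extended phase reduction to these cycles, with the analysis and control of interacting oscillators as an intended application (see also Ref.~\cite{Park}).

The most basic question about a network of identical oscillators is whether its synchronous state is stable. For smooth oscillators, the master stability function answers it from the eigenvalues of the network~\cite{PC}. At weak coupling, a single property of the oscillator enters the answer: the slope $\Gamma'(0)$ of the phase coupling function.

Master stability functions have also been obtained for several classes of nonsmooth networks~\cite{Lad,Coombes}. In general, however, the evolution of a small perturbation depends on the order in which the oscillators switch. This difficulty is familiar in pulse-coupled networks, where it has been overcome under symmetry or sign conditions on the coupling~\cite{GE,TW}. In the phase description it appears as a corner of $\Gamma$, a feature that Ref.~\cite{SKN} identified in the injection locking of hybrid oscillators. The slope $\Gamma'(0)$ splits into two numbers, $a=\Gamma'(+0)$ and $b=\Gamma'(-0)$, and one would like to know what replaces the eigenvalue criterion.

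In this study, we show that no algorithm can replace it. Suppose that $ab>0$, that $a\ne b$, and that links of both signs are allowed. Then local exponential stability of synchrony in the weak-coupling limit is undecidable, however small the corner is. The oscillator, the coupling and the number of oscillators are all fixed. Only the weights vary, and they are integer polynomials in $b/a$. The obstruction is not a matter of marginal cases: in our networks, the first-order phase equation is either exponentially stable or has an exponentially growing solution.

The closest earlier result is that of Blondel, Bournez, Koiran and Tsitsiklis~\cite{BBKT}, who proved that global stability is undecidable for saturated linear and continuous piecewise-affine maps. We follow them in starting from Hooper's immortality theorem~\cite{Hooper}. In continuous time, stability is undecidable for discontinuous piecewise-constant vector fields~\cite{PV}. Uniform stability of switched linear systems was recently shown to be undecidable in Ref.~\cite{Switched}, which also discusses a recent result for homogeneous polynomial fields. Our equation is a single Lipschitz differential equation, homogeneous of degree one, with one prescribed nonlinearity that acts only on differences of two variables. The main work is to carry out an exact computation in this form while controlling every initial condition. The storage of stacks in real numbers and the use of clock signals are standard devices~\cite{Moore,Branicky}.

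Section II introduces the networks and their first-order phase equation. Section III states the main theorem and the two constructions behind it. Section IV gives examples, and Sec. V summarizes the results and their limits. Appendices A--E contain the proofs.

\section{Networks of hybrid limit cycles}

As in Ref.~\cite{SKN}, the state $\bm s=(I,\bm X)$ of an oscillator has a discrete part $I$ and a continuous part $\bm X\in\mathbb R^N$. It obeys $\dot{\bm X}=\bm F(\bm s)$ until it reaches a switching surface, where a transition map is applied. We take the vector fields, surfaces and maps to be $C^\infty$.

We assume that there is a linearly stable $T$-periodic orbit $\chi:\bm s_0(\theta)=(I_0(\theta),\bm X_0(\theta))$. It meets the switching surfaces transversally at finitely many phases $\theta_k$, and each state just after a transition has a neighborhood free of switching surfaces. We denote the phase function by $\Theta$ and the phase sensitivity function by $\bm Z(\theta)=\nabla\Theta(\bm s_0(\theta))$.

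Consider $n$ such oscillators,
\begin{equation}
\dot{\bm X}_i=\bm F(\bm s_i)+\epsilon\sum_{j=1}^n w_{ij}\,\bm G(\bm s_i,\bm s_j),\qquad \epsilon>0,
\label{net}
\end{equation}
each of which switches when it reaches its own surface. The coupling $\bm G$ is smooth in the continuous states and \emph{diffusive}, meaning that $\bm G(\bm s,\bm s)=0$. Synchronous motion along $\chi$ is then a solution for every weight matrix $W=(w_{ij})$.

The phase coupling function is
\begin{equation}
\Gamma(\phi)=\frac1T\int_0^T\bm Z(\theta)\cdot\bm G(\bm s_0(\theta),\bm s_0(\theta+\phi))\,d\theta .
\end{equation}
For small $\phi$, we separate the intervals of length $|\phi|$ on which only one of the two arguments has switched. This gives
\begin{equation}
\Gamma(\phi)=h(\phi)+O(\phi^2),\qquad
h(\phi)=\begin{cases}a\phi,&\phi\ge0,\\ b\phi,&\phi\le0,\end{cases}
\label{h}
\end{equation}
where
\begin{equation}
a=a_0+\frac1T\sum_k\bm Z_k^-\cdot\bm G(\bm s_k^-,\bm s_k^+),\qquad
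b=a_0-\frac1T\sum_k\bm Z_k^+\cdot\bm G(\bm s_k^+,\bm s_k^-).
\label{slopes}
\end{equation}
Here $\bm s_k^\pm=\bm s_0(\theta_k\pm0)$ and $\bm Z_k^\pm=\bm Z(\theta_k\pm0)$. The term $a_0=T^{-1}\int_0^T\bm Z\cdot D_2\bm G(\bm s_0,\bm s_0)\bm F(\bm s_0)\,d\theta$ is the contribution of the smooth arcs.

Small phase deviations thus obey, on the slow time scale, the \emph{first-order phase equation}
\begin{equation}
\dot x_i=\sum_{j=1}^n w_{ij}\,h(x_j-x_i).
\label{first}
\end{equation}
We measure them by the spread $\|x\|=\max_ix_i-\min_ix_i$ and define the growth exponent
\begin{equation}
\Lambda(W)=\sup_{x(0)}\ \limsup_{t\to\infty}\frac1t\ln\|x(t)\| .
\end{equation}

Near $\chi$, oscillator $i$ has a phase $\theta_i$ and a transverse coordinate $\alpha_i$ that vanishes on $\chi$ (Appendix A). Put $\delta=\|\theta\|+\max_i|\alpha_i|$. We call synchrony \emph{stable in the weak-coupling limit} if there are constants $C,c>0$, independent of $\epsilon$, such that
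\begin{equation}
\delta(t)\le Ce^{-c\epsilon t}\delta(0)\qquad(t\ge0)
\label{stable}
\end{equation}
whenever $\epsilon$ and $\delta(0)$ are below a fixed positive threshold.

\begin{proposition}\label{reduction}
Synchrony in Eq.~(\ref{net}) is stable in the weak-coupling limit if and only if $\Lambda(W)<0$.
\end{proposition}

The proof is given in Appendix A. If $a=b$, as for smooth oscillators, Eq.~(\ref{first}) is linear and $\Lambda(W)$ is found from the eigenvalues of the network Laplacian.

\section{Undecidability}

A Turing machine is \emph{immortal} if it runs forever from some state and some two-sided infinite tape content. Otherwise it is \emph{mortal}. Hooper~\cite{Hooper} proved that no algorithm decides whether a given Turing machine is immortal.

\begin{theorem}\label{main}
Fix an oscillator and a diffusive coupling as in Sec.~II, with $ab>0$ and $a\ne b$. Put $\rho=b/a$.

(i) There are an integer $n$ and an algorithm that assigns to each Turing machine $\mathcal M$ an $n\times n$ matrix $W$, whose entries are given as integer polynomials in $\rho$, such that
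\[
\Lambda(W)\le-1\ \text{ if $\mathcal M$ is mortal},\qquad
\Lambda(W)\ge1\ \text{ if $\mathcal M$ is immortal}.
\]

(ii) If $\rho$ is rational, there is also an algorithm that assigns to $\mathcal M$ a matrix $W$ with entries in $\{-1,0,1\}$, of size depending on $\mathcal M$, such that $\Lambda(W)<0$ if $\mathcal M$ is mortal and $\Lambda(W)>0$ otherwise.

In either class of networks, stability of synchrony in the weak-coupling limit is undecidable. In the first class, no algorithm computes $\Lambda(W)$ with error less than one.
\end{theorem}

The proof passes through a problem without network structure. We call a function on $\mathbb R^d$ \emph{shallow} if it is an affine function plus a finite linear combination of absolute values of affine functions, with all coefficients rational. A set $P$ is \emph{viable} for $\dot u=f(u)$ if some solution stays in $P$ for all $t\ge0$.

\begin{proposition}\label{viability}
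There are a fixed vector field $f$ with shallow components and an algorithm that assigns to each Turing machine $\mathcal M$ a bounded polytope $P$, defined by a fixed number of rational inequalities, such that $P$ is viable if and only if $\mathcal M$ is immortal.
\end{proposition}

This is proved in Appendices B and C. A chaotic subsystem proposes instructions, and the polytope rejects illegal ones. A rate limiter converts the chaotic signals into identical, time-symmetric pulses. Because of this symmetry, popping a symbol from a stack is the exact inverse of pushing it.

\begin{proposition}\label{embedding}
Let $a=1$ and $b=\rho>0$, with $\rho\ne1$. From a vector field $f$ with shallow components and a bounded rational polytope $P$, one can compute a rational $\eta>0$ and a matrix $W$ with entries in $\mathbb Q[\rho,\rho^{-1},(1-\rho)^{-1}]$ such that
\[
\Lambda(W)\ge\eta/4\ \text{ if $P$ is viable},\qquad
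\Lambda(W)\le-\eta/4\ \text{ otherwise}.
\]
The size of $W$ depends only on $f$ and on the number of inequalities defining $P$.
\end{proposition}

This is proved in Appendix D. In the network constructed there, a perturbation either decays or arranges itself into three layers. Its shape in two of the layers can follow $\dot u=f(u)$ while its size grows exponentially. The third layer contains latches. Unless the shape approaches the set of viable motions, one of them closes and forces decay.

Theorem~\ref{main}(i) follows by combining these propositions. Replacing $W$ by $-W$ and rescaling time reduce the problem to $a=1$. We then multiply $W$ by a power of $\rho(1-\rho)^2$ and by a large integer, which clears the denominators and enlarges the gap in $\Lambda$. The algorithm needs only the sign of $a$ and fixed rational bounds for $|a|^{-1}$, $\rho^{\pm1}$ and $|1-\rho|^{-1}$. Part (ii) is proved in Appendix E. The last two assertions follow from Hooper's theorem and Proposition~\ref{reduction}.

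The theorem also has a consequence for networks that are stable, proved in Appendix E.

\begin{corollary}\label{transient}
Under the assumptions of Theorem~\ref{main}, let $\rho$ be rational, and let $A:\mathbb N\to\mathbb N$ be any computable function. There is a network with weights in $\{-1,0,1\}$, on some number $n$ of nodes, such that $\Lambda(W)<0$ and yet a solution of Eq.~(\ref{first}) satisfies $\|x(t)\|>A(n)\|x(0)\|$ at some time $t>0$.
\end{corollary}

By the estimate (\ref{approx}) below, this amplification also occurs in the original network (\ref{net}) when the coupling and the perturbation are small enough.

\section{Examples}

\subsection{Glued Stuart-Landau oscillator}

The first example of Ref.~\cite{SKN} has period $T=1$. Its cycle and phase sensitivity function are
\begin{align*}
\bm X_0(\theta)&=R\,(-\sin2\pi\theta,\ \cos2\pi\theta),\\
\bm Z(\theta)&=-\frac1{2\pi R}\,(\cos2\pi\theta-\sin2\pi\theta,\ \sin2\pi\theta+\cos2\pi\theta),
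\end{align*}
where $R=1/2$ for $1/4\le\theta<3/4$ and $R=1$ otherwise.

Take $\bm G(\bm s,\bm s')=\mathrm{diag}(\beta_1,\beta_2)(\bm X'-\bm X)$. Then $a_0=(\beta_1+\beta_2)/2$. At both switchings $\bm X_0$ jumps by $(1/2,0)$. The first component of $\bm Z$ jumps from $1/(2\pi)$ to $1/\pi$ at $\theta=1/4$, and from $-1/\pi$ to $-1/(2\pi)$ at $\theta=3/4$. Equation (\ref{slopes}) gives
\begin{equation}
a=\frac{\beta_1+\beta_2}2-\frac{\beta_1}{4\pi},\qquad
b=\frac{\beta_1+\beta_2}2+\frac{\beta_1}{4\pi}.
\end{equation}
Theorem~\ref{main}(i) therefore applies to ordinary diffusive coupling, $\beta_1=\beta_2=1$. For $(\beta_1,\beta_2)=(\pi,4-\pi)$ we have $\rho=9/7$, so stability is undecidable even with weights $0$ and $\pm1$.

\subsection{Other hybrid limit cycles}

Suppose that $\chi$ has at least one switching. The pairs $(\bm s_k^-,\bm s_k^+)$ and $(\bm s_k^+,\bm s_k^-)$ are distinct points off the diagonal, so the values of $\bm G$ at these points can be prescribed independently. Also, $\bm Z_k^\pm\ne0$ because $\bm Z\cdot\bm F=1$. By Eq.~(\ref{slopes}), every pair $(a,b)$ arises from some diffusive coupling. Every such oscillator thus satisfies the hypothesis of Theorem~\ref{main} for a nonempty open set of couplings, including some with rational $\rho$.

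\subsection{Piecewise-linear differential equations}

For $a=1$ and $b=3$ we have $h(z)=2z-|z|$. Writing Eq.~(\ref{first}) in the variables $x_i-x_1$, we obtain the following statement.

\begin{corollary}
There is a fixed dimension in which both asymptotic stability and Lyapunov stability of the origin are undecidable for $\dot x=Ax+B|Cx|$. Here $A,B,C$ are integer matrices and the absolute value acts componentwise.
\end{corollary}

\section{Summary}

Phase reduction expresses the first-order stability of synchrony in a diffusively coupled hybrid network through two slopes and the weight matrix. When the slopes agree, this is an eigenvalue problem. When they differ and have the same sign, it is undecidable for the classes of signed networks in Theorem~\ref{main}. No computable master stability function, or other algorithmic test, covers these networks.

The result has several limits. Links of both signs are essential: for $a,b>0$ and $w_{ij}\ge0$, stability is equivalent to the existence of a directed spanning tree~\cite{LFM}. We have not treated $ab\le0$, or integer weights when $b/a$ is irrational. The theorem concerns the uniform estimate (\ref{stable}) and does not assert undecidability at a fixed $\epsilon>0$. Finally, the networks are large and specially designed, so useful criteria may exist for small or random networks.

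\appendix

\section{Reduction to the first-order phase equation}

\begin{lemma}\label{homog}
If $\|x(t)\|\to0$ for every solution of Eq.~(\ref{first}), then $\|x(t)\|\le Ce^{-ct}\|x(0)\|$ for some $C,c>0$. In particular, this estimate is equivalent to $\Lambda(W)<0$.
\end{lemma}

\emph{Proof.} The equation defines a Lipschitz, positively homogeneous vector field on $\mathbb R^n/\mathbb R(1,\dots,1)$, where the spread is a norm. Each unit vector is mapped into the open ball of radius $1/2$ at some time $t\ge1$, and so is a neighborhood of it. By compactness, finitely many such times suffice. Iteration using homogeneity gives the estimate. \hfill$\square$

We next introduce coordinates near $\chi$. Let $\alpha$ be a smooth coordinate on the $k$th switching surface that vanishes on $\chi$. Extend it to a neighborhood of the preceding arc so that it is constant along unperturbed orbits. Let $t_k(\bm X)\ge0$ be the time needed to reach the surface. Both functions are smooth by transversality.

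Let $R_k(\alpha)$ be the point of arrival at the next surface, and let $T_k(\alpha)$ be the time of flight. By linear stability, there are norms on the surfaces in which each $R_k$ is a contraction near $0$, with a constant $\lambda<1$. With $\alpha^{(0)}=\alpha$ and $\alpha^{(j+1)}=R_{k+j}(\alpha^{(j)})$, the series
\[
g_k(\alpha)=\sum_{j\ge0}\bigl[T_{k+j}(0)-T_{k+j}(\alpha^{(j)})\bigr]
\]
therefore converges together with its derivatives. The phase function is $\Theta=\theta_k+g_k(\alpha)-t_k$.

In the coordinates $(\theta,\alpha)$, the unperturbed motion is $\dot\theta=1$, $\dot\alpha=0$. Switching occurs at $\theta=\theta_k+g_k(\alpha)$. It preserves $\theta$ and replaces $\alpha$ by $R_k(\alpha)$.

\emph{Proof of Proposition~\ref{reduction}.} Consider a time interval of length $2T$. Let $\delta$ and $A=\max_i|\alpha_i|$ refer to its beginning, and suppose for the moment that the distance from synchrony stays below $2\delta$.

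All phases advance at speed $1+O(\epsilon)$. Two oscillators lie on different arcs only while their phases are within $O(\delta)$ of some $\theta_k$, hence for a time $O(\delta)$. At other times $\bm G(\bm s_i,\bm s_j)=O(\delta)$. Thus $\int|\bm G(\bm s_i,\bm s_j)|\,dt=O(\delta)$, and the coupling changes each $\theta_i$ and $\alpha_i$ by $O(\epsilon\delta)$. For small $\epsilon$, this justifies the assumed bound by continuation. Each oscillator switches at least once, so the final values satisfy
\begin{equation}
\delta'\le(1+C\epsilon)\delta,\qquad A'\le\lambda A+C\epsilon\delta .
\label{amp}
\end{equation}

Let $\phi$ be the initial value of $\theta_j-\theta_i$. We claim that
\begin{equation}
\int\nabla\Theta(\bm s_i)\cdot\bm G(\bm s_i,\bm s_j)\,dt=2T\,\Gamma(\phi)+O(A+\epsilon\delta).
\label{average}
\end{equation}
Use $\theta=\theta_i$ as the integration variable. The Jacobian is $1+O(\epsilon)$ and the range has length $2T+O(\epsilon\delta)$. Replacing these by $1$ and $2T$ costs $O(\epsilon\delta)$. Throughout the interval, $\theta_j=\theta+\phi+O(\epsilon\delta)$ and the transverse coordinates are $O(A+\epsilon\delta)$. The bounded integrand therefore differs from that of $\Gamma(\phi)$ by $O(A+\epsilon\delta)$, except on a set of measure $O(A+\epsilon\delta)$ near the switchings. This proves Eq.~(\ref{average}).

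By Eq.~(\ref{h}), the increment of $\theta_i-t$ over the interval is
\[
2T\epsilon\Bigl[\sum_jw_{ij}h(\theta_j-\theta_i)+O(A+\epsilon\delta+\delta^2)\Bigr].
\]
This is a perturbed Euler step for Eq.~(\ref{first}). Let $x$ be the solution with $x(0)=\theta(0)$. For each fixed $\tau$ and small $\epsilon$ and $\delta(0)$, Eq.~(\ref{amp}) and Gronwall's inequality give
\begin{equation}
\begin{split}
\|\theta(t)-x(\epsilon t)\|&\le C_\tau\,[\epsilon+\delta(0)]\,\delta(0),\\
\max_i|\alpha_i(t)|&\le C_\tau\,[\lambda^{t/(2T)}+\epsilon]\,\delta(0),
\end{split}
\qquad 0\le t\le\tau/\epsilon .
\label{approx}
\end{equation}

If $\Lambda(W)<0$, choose $\tau$ such that $\|x(\tau)\|\le\|x(0)\|/4$ for all solutions. Then $\delta(\tau/\epsilon)\le\delta(0)/2$, and iteration gives Eq.~(\ref{stable}). Conversely, assume Eq.~(\ref{stable}). Start the oscillators on $\chi$ with phases $\kappa x_i(0)$ and let $\kappa,\epsilon\to+0$. Equation (\ref{approx}) gives $\|x(\tau)\|\le Ce^{-c\tau}\|x(0)\|$ for every $\tau$. \hfill$\square$

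\section{A generator of arbitrary sign sequences}

The following construction is in the spirit of the anti-integrable limit~\cite{AA}. Put $c(t)=1-\cos t$ and consider
\begin{equation}
\ddot y=\lambda^2\,[y-g(y,c)],\qquad g(y,c)=\tfrac12\bigl(|Ay+c|-|Ay-c|\bigr).
\label{gen}
\end{equation}
For $c\ge0$, the value $g(y,c)$ is $Ay$ clipped to $[-c,c]$.

\begin{lemma}\label{generator}
There are positive integers $\lambda$ and $A$ with the following property. For every sequence $(\varsigma_m)_{m\in\mathbb Z}$ of signs, Eq.~(\ref{gen}) has a solution with $|y|\le2$, $|\dot y|\le2\lambda$, and
\[
|y(t)-\varsigma_mc(t)|\le1/20000\qquad\text{for }2\pi m\le t\le2\pi(m+1).
\]
\end{lemma}

\emph{Proof.} Put $\beta=10^{-3}$ and $J_m=[2\pi m+\beta,\,2\pi(m+1)-\beta]$. Let $\gamma$ be any continuous function with $|\gamma|\le c$ everywhere and $\gamma=\varsigma_mc$ on each $J_m$. Define
\[
(L\gamma)(t)=\frac\lambda2\int_0^\infty e^{-\lambda\tau}\,[\gamma(t+\tau)+\gamma(t-\tau)]\,d\tau .
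\]
Then $y=L\gamma$ solves $\ddot y=\lambda^2(y-\gamma)$, with $|y|\le2$ and $|\dot y|\le2\lambda$.

For $t\in J_m$ and $0\le\tau\le\beta$, the bracket multiplied by $\varsigma_m$ is at least $\tau\sin\beta$. To see this, we may assume by symmetry that $m=0$ and $t\le\pi$. If $t-\tau\in J_0$, the quantity is at least $2c(\beta)\ge\beta\sin\beta$. Otherwise $\beta\le t<2\beta$, and it is at least $c(t+\tau)-c(t-\tau)=2\sin t\sin\tau\ge\tau\sin\beta$. Hence, on $J_m$,
\[
\varsigma_mL\gamma\ge\frac{\lambda\sin\beta}2\int_0^\beta\tau e^{-\lambda\tau}d\tau-2e^{-\lambda\beta}.
\]
Choose $\lambda\ge10^5$ so that the right side is positive. Then choose $A$ so that $A$ times the right side is at least $2$.

Let $\mathcal C$ be the set of $2\lambda$-Lipschitz functions with $|y|\le2$ and $\varsigma_mAy\ge2$ on each $J_m$. It is convex and compact under locally uniform convergence, and it contains every $L\gamma$ as above. For $y\in\mathcal C$, the function $\gamma=g(y,c)$ has the required properties. Thus $y\mapsto Lg(y,c)$ maps $\mathcal C$ continuously into itself. By the Schauder--Tychonoff theorem it has a fixed point, which solves Eq.~(\ref{gen}).

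The function equal to $\varsigma_mc$ on the $m$th period is $1$-Lipschitz and differs from $\gamma$ by at most $2c(\beta)\le\beta^2$. It therefore differs from $L\gamma$ by at most $\beta^2+1/\lambda<1/20000$. \hfill$\square$

\section{Undecidability of viability}

This appendix proves Proposition~\ref{viability}.

\subsection{A fixed stack machine}

A stack machine has finitely many states and finitely many stacks, each holding an infinite binary sequence. Instruction $k$ leads from a state $i_k$ to a state $j_k$. It either pushes a specified bit onto one stack or pops a specified bit from it. A pop is allowed only if that bit is on top.

Encode the states and symbols of a Turing machine $\mathcal M$ by binary words of a common length, and let $\mathcal M$ halt on unused words. This does not affect immortality. Let $\omega$ be a self-delimiting binary description of its transition table. Three stacks can hold its state and its two half-tapes, and every content of these stacks represents a configuration.

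Machines with several stacks emulate Turing machines. Hence there is a fixed deterministic interpreter $\mathcal U$, with a distinguished state $o$, that behaves as follows. Started in $o$ with $\omega$ on top of stack $1$, it gets stuck if the represented configuration is halting. Otherwise it performs one step of $\mathcal M$ and returns to $o$.

On stack $1$, the interpreter only pops bits of $\omega$ and pushes them back before returning to $o$. It uses its scratch stacks only above their initial contents. A step inspects a number of bits bounded in terms of $\mathcal M$, so it takes at most a computable number $N_{\mathcal M}$ of instructions. By inserting dummy push--pop pairs, we arrange that $i_k\ne j_k$ for all $k$, and that instructions entering or leaving $o$ do not act on stack $1$.

Thus $\mathcal M$ is immortal if and only if $\mathcal U$ has an infinite run starting in $o$ with $\omega$ on top of stack $1$.

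\subsection{The vector field and the polytope}

Write $z^+=\max(z,0)$, $\operatorname{sat}z=(|z+1|-|z-1|)/2$ and $e(p)=(1-|p|)^+$. The shallow function
\[
H(z,p)=(p+1)^+-(p+1-z)^+-(p-1+z)^++(p-1)^+
\]
equals $\min\{z,e(p)\}$ for $0\le z\le1$. In particular, $e(p)=H(1,p)$ is shallow. Put $H_0(z,p)=-H(z,p)$ and $H_1(z,p)=H(1-z,p)$.

We use a clock $\ddot c=1-c$ and one copy $y_k$ of Eq.~(\ref{gen}) for each instruction $k$. Put $Y_k=2000(y_k+c)-4$. We add a variable $p_k$ for each instruction, $q_i$ for each state, $z_l$ for each stack, and one further variable $r$:
\begin{equation}
\begin{aligned}
\dot p_k&=2\operatorname{sat}(Y_k-p_k),&
\dot q_i&=\sum_{k:\,j_k=i}e(p_k)-\sum_{k:\,i_k=i}e(p_k),\\
\dot z_l&=\sum_{k\text{ acting on }l}\pm H_{\beta_k}(z_l,p_k),\qquad&
\dot r&=-r+\sum_{k:\,i_k=o}e(p_k).
\end{aligned}
\label{machine}
\end{equation}
Here $\beta_k$ is the bit of instruction $k$, and the sign is $+$ for a push and $-$ for a pop.

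A \emph{stroke} of instruction $k$ is an excursion of $p_k$ that crosses $[-1,1]$ once upward and once downward, both times at speed $2$, while all other $p_{k'}$ stay below $-1$. During a stroke, $e(p_k)$ consists of two identical symmetric pulses of area $1/2$. The stroke therefore transfers one unit from $q_{i_k}$ to $q_{j_k}$.

A stroke that pushes $\beta$ acts on $z_l\in[0,1]$ by a fixed, continuous, strictly increasing map $\varphi_\beta$. Since $\min(z,e)\ge ze$, we have $0\le\varphi_0\le\exp(-1)<1/2$. Also $\varphi_1(z)=1-\varphi_0(1-z)$, so the two images are disjoint.

Reversing time turns a pop into a push. Hence a stroke that pops $\beta$ keeps $z_l$ in $[0,1]$ if and only if $z_l$ starts in $\varphi_\beta([0,1])$. In that case it acts by $\varphi_\beta^{-1}$.

Applying these inverse maps as long as possible assigns to each $z\in[0,1]$ a finite or infinite binary \emph{itinerary}. Every infinite word is an itinerary, because it determines a nested sequence of compact intervals. The points whose itinerary begins with $\omega$ form a nondegenerate interval. Its endpoints are computable by numerical integration, so we can find a rational point $z_*$ in it.

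To force the motion to consist of strokes, we use the shallow functions
\[
g_0=2-\sum_k\bigl[(p_k+2)^+-(p_k+1)^+\bigr],\qquad
g_k=|p_k|+|Y_k-p_k|-2\quad(k\ge1).
\]
For each of them we add a filter $\dot\zeta_k=\nu(g_k-\zeta_k)$.

The polytope $P$ is defined by
\begin{gather*}
|c|,\,|\dot c|,\,|y_k|\le2,\qquad|\dot y_k|\le2\lambda,\qquad|p_k|\le10,\qquad1\le\zeta_k\le\nu,\\
0\le z_l\le1,\qquad q_i\ge0,\qquad\textstyle\sum_iq_i=1,\\
|z_1-z_*|\le1-q_o,\qquad3^{-19(N_{\mathcal M}+1)}\le r\le1 .
\end{gather*}
The integer $\nu$ is chosen larger than the bounds on $|g_k|$ and $|\dot g_k|$ that follow from the constraints on $c,\dot c,y_k,\dot y_k$ and $p_k$. The vector field and the number of constraints do not depend on $\mathcal M$.

\subsection{Viability implies immortality}

Along a solution in $P$, we have $\limsup|g_k-\zeta_k|\le\sup|\dot g_k|/\nu<1$. Hence all $g_k$ are eventually positive.

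Positivity of $g_0$ means that at most one $p_k$ is at least $-1$. Positivity of $g_k$ means that $|Y_k-p_k|>1$ whenever $|p_k|\le1$. Thus every entry of $p_k$ into $[-1,1]$ is a complete crossing at speed $2$. The lower bound on $r$ forces infinitely many crossings for instructions that leave $o$. The motion therefore eventually consists of an infinite sequence of strokes, infinitely many of which leave $o$.

Since $q$ stays in the simplex, a stroke of instruction $k$ begins with $q_{i_k}=1$ and ends with $q_{j_k}=1$. Decode each $z_l$ by its itinerary, padded with zeros if it is finite. Since $z_l$ stays in $[0,1]$, each stroke performs an allowed instruction on the decoded stacks.

At the beginning of a stroke that leaves $o$, we have $q_o=1$ and hence $z_1=z_*$. From that moment we obtain an infinite run of $\mathcal U$ starting in $o$ with $\omega$ on top of stack $1$. Thus $\mathcal M$ is immortal.

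\subsection{Immortality implies viability}

Take an infinite run $k_0,k_1,\dots$ of $\mathcal U$ from $o$ with program $\omega$. Start with $q_o=1$, $z_1=z_*$, $p_k=-4$ and $r=\zeta_k=1$. Set the other $q_i$ to zero, and choose the other $z_l$ to have the required itineraries. Let $c=1-\cos t$. Take $y_k$ from Lemma~\ref{generator}, with positive sign exactly in the periods $3m$ for which $k_m=k$.

In a period with negative sign, $|Y_k+4|\le0.1$. In a period with positive sign, $Y_k\ge15$ except in the two end intervals of length $0.1$. An idle $p_k$ remains in $[-4.5,-3.5]$.

Suppose that $p_k$ begins a positive period in this interval. It stays below $-3$ during the first end interval. It then rises at speed $2$ and lies between $7$ and $9.1$ during the last end interval. In the next period it falls at speed $2$ to $-2.9$, which takes at most $6$ time units. After that, $\dot p_k\le-2(p_k+3.9)$ as long as $p_k\ge-3.9$. It is therefore back in $[-4.5,-3.5]$ by the end of the third period.

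Each block of three periods thus contains exactly the stroke $k_m$. At all times $|p_k|\ge3$ or $|Y_k|\ge3$, so $g_k\ge1$. At most one $p_k$ exceeds $-2$, so $g_0\ge1$. Hence the filters satisfy their constraints.

The constraints on $q$ and on the range of $z_l$ hold because the run is legal. We have $z_1=z_*$ whenever $q_o>0$, because popping bits and pushing them back restores $z_1$ exactly. Every time interval of length $6\pi(N_{\mathcal M}+1)$ contains a full stroke leaving $o$. This gives $\exp[-6\pi(N_{\mathcal M}+1)]\le r\le1$, so the solution stays in $P$. \hfill$\square$

\section{Construction of the network}

This appendix proves Proposition~\ref{embedding}. A \emph{link sum} at node $i$ is an expression $\sum_jw_{ij}h(x_j-x_i)$ with coefficients in $\mathbb Q[\rho,\rho^{-1},(1-\rho)^{-1}]$. We use the identity
\begin{equation}
|z|=\frac{2h(z)-(1+\rho)z}{1-\rho}.
\label{abs}
\end{equation}

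\subsection{Nodes and links}

One node has no inputs. By translation invariance we fix its value at $0$. A second node has the value $40\sigma$, which defines the scale variable $\sigma$.

The other nodes form three layers $g=1,2,3$. Layer $g$ contains five \emph{reference nodes} $r_l$, with $l=10g-2,\dots,10g+2$, and a number of \emph{working nodes} $x_i$. For $\sigma>0$ we write
\[
r_l=\sigma(l+e_l),\qquad x_i=\sigma(10g+\xi_i),\qquad E=\max_l|e_l| .
\]
We call a state \emph{layered} if $\sigma>0$, $E\le1$ and all $|\xi_i|\le2$. The layers then occupy disjoint subintervals of $(0,40\sigma)$.

Consider layered states with $\sigma=1$ and $E=0$. A link between different layers contributes a fixed nonzero multiple of the difference of its end nodes. At a working node $i$, links from two reference nodes of another layer therefore produce constants and multiples of $\xi_i$. Links from working nodes of that layer then produce their $\xi_j$. Thus link sums at $i$ realize all affine functions of $\xi_i$ and of the $\xi_j$ in other layers, with coefficients in the above ring. They also realize $h(-\xi_i)$, and $h(\xi_j-\xi_i)$ for $j$ in the same layer.

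\emph{Layers 1 and 2.} Write $P=\{u:\pi_j(u)\le0\text{ for all }j\}$ with affine functions $\pi_j$. Add a coordinate $u_0$ with
\[
\dot u_0=f_0(u)=\sum_j\pi_j(u)^+ .
\]
Let $\lambda_1,\dots,\lambda_m$ list the affine functions inside the absolute values in $f_0,f_1,\dots,f_d$. Each of the two layers has a working node $(i,S)$ for every $0\le i\le d$ and $S\subset\{1,\dots,m\}$. Define an injective affine map $\xi=\Xi(u)$, identical in the two layers, by
\[
\Xi_{i,S}(u)=\kappa\Bigl(u_i+\sum_{k\in S}\lambda_k(u)\Bigr).
\]
The rational number $\kappa>0$ is chosen so that $|\Xi_{i,S}|\le1$ on $\{0\}\times P$.

On the image of $\Xi$, each node can read $u$ linearly from the nodes $(i,\emptyset)$ of the other layer. For every $k$, it also has a neighbor in its own layer at displacement $\pm\kappa\lambda_k(u)$, obtained by adding $k$ to $S$ or removing it. By Eq.~(\ref{abs}), it can form $|\lambda_k(u)|$. We can therefore choose link sums $\Phi_{i,S}$ such that
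\begin{equation}
\Phi_{i,S}=D\Xi_{i,S}\cdot(f_0,\dots,f_d)(u)\qquad\text{when }\xi=\Xi(u).
\label{exact}
\end{equation}

\emph{Layer 3.} Write the affine subspace $\Xi(\{u_0=0\})$ as $\{\ell_1=\dots=\ell_J=0\}$, using a minimal set of rational affine equations together with their negatives. Then $\sum_j\ell_j=0$. Scale them by a common factor so that $|\ell_j|\le1/(8J)$ at layered states. Layer 3 has $J$ working nodes, the \emph{latches}, whose normalized coordinates we call $v_j$. By Eq.~(\ref{abs}), we can give them link sums with
\[
\Phi_j=|v_j|+\ell_j(\xi).
\]

The $\Phi_i$ are now fixed link sums, defined at every state. The preceding formulas give their values at layered states with $\sigma=1$ and $E=0$.

\emph{Confinement.} Put
\[
(d_{-2},d_{-1},d_1,d_2)=\frac{(-1,\ 2,\ -2\rho,\ \rho)}{1-\rho},\qquad
Q(z)=\sum_jd_j\,h(j-z).
\]
Then $\sum_jd_j=1$ and $\sum_jjd_j=0$. Comparing slopes shows that $Q(z)=h(-z)$ for $|z|\ge2$, that $Q(z)=0$ for $|z|\le1$, and that $Q$ is linear on the two remaining intervals.

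\emph{The equations.} Let $B(x)=-h(-x)/(4\rho)$, which equals $x/4$ for $x>0$. The network is
\begin{align}
\dot r_l&=\frac{40-l}{40\rho}\,h(-r_l)+\frac l{40}\,h(40\sigma-r_l)+\eta B(r_l),\label{ref}\\
\dot x_i&=K\sum_jd_j\,h(r_{10g+j}-x_i)+\Phi_i+\eta B(x_i),\label{work}\\
\dot\sigma&=\eta B(\sigma)-\frac\eta\rho\sum_{\text{latches }i}\bigl[h(x_i-40\sigma)-h(r_{30}-40\sigma)\bigr]\nonumber\\
&\quad+\eta M(1-\rho)\bigl[h(r_{20}-40\sigma)-\tfrac12h(-40\sigma)\bigr].\label{scale}
\end{align}
Every right side is a link sum at the corresponding node, so these equations have the form (\ref{first}). The number of nodes depends only on $d$ and $m$.

Put $\mu=\min(\rho,1/\rho)$, $R=\max|r_l|$, and $X=\max|x_i|$ over the working nodes. Choose $C_0$ with $|\Phi_i|\le C_0(X+R+|\sigma|)$, and an integer $K$ with $K\mu\ge33C_0+2$.

Below, constants may depend on $f,P,\rho$ and $K$, but not on $M$ or $\eta$. We take a large integer $M$, and then a rational $\eta>0$ with $\eta M^2$ sufficiently small. All constants come from bounds on finite sums of coefficients. They can be computed from $f$, $P$ and fixed rational bounds for $\rho^{\pm1}$ and $|1-\rho|^{-1}$. Differential inequalities for maxima are understood almost everywhere.

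\subsection{The viable case}

At layered states, put $V=\sum_jv_j$ and $\gamma=\dot\sigma/\sigma-\eta/4$. Equations (\ref{ref})--(\ref{scale}) give an autonomous system for the normalized variables:
\begin{equation}
\begin{aligned}
\gamma&=\eta\bigl[-V+Je_{30}+M\rho(1-\rho)e_{20}\bigr],\\
\dot e_l&=-e_l-\gamma(l+e_l),\\
\dot\xi_i&=KQ(\xi_i)+\Phi_i(\xi)+O(E+|\gamma|),\\
\dot v_j&=KQ(v_j)+|v_j|+\ell_j(\xi)+O(E+|\gamma|).
\end{aligned}
\label{normal}
\end{equation}
Here $\Phi_i(\xi)$ denotes the value at $\sigma=1$, $E=0$.

Suppose that a solution $u(t)$ stays in $P$, and set $u_0=0$. By Eq.~(\ref{exact}),
\[
\xi=\Xi(u(t)),\qquad v=0,\qquad E=0,\qquad\sigma=e^{\eta t/4}
\]
is an exact solution of the network. Hence $\Lambda(W)\ge\eta/4$.

\subsection{The nonviable case}

We show that every nonzero solution has growth exponent at most $-\eta/4$.

\emph{Step 1: an invariant cone.} For $\eta=0$, the right side of Eq.~(\ref{ref}) decreases in $r_l$ with slope at most $-\mu$. The sum in Eq.~(\ref{work}) equals $h(-x_i)+O(R)$. Hence, for small $\eta$,
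\[
\dot R\le-\frac\mu2R+C|\sigma|,\qquad \dot X\le-X+C(R+|\sigma|).
\]
For a small fixed $\kappa'>0$, the function $Y=R+\kappa'X$ therefore satisfies
\[
\dot Y\le-\frac\mu4Y+C_1|\sigma|,\qquad|\dot\sigma|\le C\eta M\,(Y+|\sigma|).
\]

Consider the cone $Y\le(8C_1/\mu)|\sigma|$. Outside it and on its boundary, $\dot Y\le-\mu Y/8$. Inside it and on its boundary, $|\dot\sigma|\le C\eta M|\sigma|$. The cone is thus forward invariant.

A solution that never enters the cone decays at a rate of at least $\mu/8\ge\eta/4$. It remains to consider solutions in the cone. For these, $\sigma$ has constant sign. The variables divided by $|\sigma|$ are bounded and satisfy Eqs.~(\ref{ref}) and (\ref{work}) with $\sigma=\pm1$ and $\eta=0$, up to errors $O(\eta M)$. In particular, each normalized reference node eventually stays within $O(\eta M)$ of its unique equilibrium.

\emph{Step 2: negative $\sigma$.} The equilibrium of $r_{20}$ is $40\sigma\rho^2/(1+\rho^2)$. The last term in Eq.~(\ref{scale}) is then eventually
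\[
\eta M|\sigma|\left[\frac{20(1-\rho)(1-\rho^2)}{1+\rho^2}+O(\eta M)\right].
\]
The fraction is positive because $\rho\ne1$. The other terms are $O(\eta|\sigma|)$. For large $M$ we obtain $\dot\sigma\ge\eta|\sigma|$, so the solution decays at a rate of at least $\eta$.

\emph{Step 3: formation of layers.} Let $\sigma>0$. The equilibrium of $r_l$ is $l\sigma$, so eventually $E=O(\eta M)$. Let $Z$ be the maximum of $|\xi_i|$ over all working nodes, including the latches. When $Z\ge2$, we have
\[
\dot Z\le-K\mu Z+C_0(Z+64)+O(\eta M)\le-1 .
\]
The solution is therefore layered from some time on, and Eq.~(\ref{normal}) applies. Since $E+|\gamma|=O(\eta M)$, the error in the equation for $v_j$ is then at most $1/(16J)$.

If $v_j\le-1/(4J)$, then $Q(v_j)\ge0$ and $\dot v_j\ge1/(16J)$. Hence, after a further finite time, all $v_j\ge-1/(4J)$. We now consider only these later times.

\emph{Step 4: a closed latch.} At $v_j=1$ we have $\dot v_j>0$. If some $v_j$ is ever at least $1$, it therefore remains so, and $V\ge3/4$ from then on. Equation (\ref{normal}) gives
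\[
\dot\sigma/\sigma\le\eta\bigl[\tfrac14-\tfrac34+O(\eta M^2)\bigr]\le-\eta/4,
\]
which is the required decay.

\emph{Step 5: some latch must close.} Otherwise $|v_j|<1$ and $Q(v_j)=0$ for all $j$ at all later times. Put $|v|_1=\sum_j|v_j|$. Since $\sum_j\ell_j=0$, Eq.~(\ref{normal}) gives
\[
\dot V\ge|v|_1-C_2(E+|\gamma|),\qquad
\dot E\le-E+C|\gamma|,\qquad
|\gamma|\le C\eta M\,(|v|_1+E).
\]
Consequently,
\[
\frac d{dt}\bigl[V-(C_2+1)E\bigr]\ge\tfrac12\,(|v|_1+E).
\]
The expression in brackets is bounded, so $|v|_1+E$ is integrable in time. It is also uniformly Lipschitz, and hence tends to zero.

The normalized solution has a nonempty, compact, invariant limit set. Take a solution in this set. It has $v=0$ and $E=0$, hence $\gamma=0$. The equation for $v_j$ then gives $\ell_j(\xi)=0$ for all $j$. Thus $\xi(t)=\Xi(u(t))$ with $u_0(t)=0$.

The node $(0,\emptyset)$ has normalized coordinate zero at all times, so its confinement term vanishes. By Eq.~(\ref{exact}), its equation reads $0=\kappa f_0(u)$, which means that $u(t)\in P$. All $|\xi_i|$ are then at most $1$, so every confinement term vanishes. The equations of the nodes $(i,\emptyset)$ now give $\dot u=f(u)$. Thus $P$ is viable, a contradiction.

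We conclude that $\Lambda(W)\le-\eta/4$. \hfill$\square$

\section{Unit weights and transient amplification}

\emph{Proof of Theorem~\ref{main}(ii).} Normalize $a=1$. Since $\rho$ is rational, a positive multiple of the matrix $W$ from part (i) has integer entries. We use this multiple and set its irrelevant diagonal to zero.

Replace each node by a group of $L\ge\max|w_{ij}|$ copies. Join all ordered pairs within a group by links of weight $1$. Give every copy of $i$ a link of weight $\operatorname{sgn}w_{ij}$ from each of the first $|w_{ij}|$ copies of $j$.

The subspace on which every group is synchronized is invariant and carries Eq.~(\ref{first}) for $W$. An exponentially growing solution therefore persists.

Let $\Delta_i$ be the spread within group $i$. Subtracting the equations of its highest and lowest members gives
\[
\dot\Delta_i\le\Bigl[-L\min(1,\rho)+\max(1,\rho)\sum_j|w_{ij}|\Bigr]\Delta_i .
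\]
For large $L$, every $\Delta_i$ tends to zero. The vector $\bar x$ of first copies then solves Eq.~(\ref{first}) for $W$ with an error that tends to zero.

If $\Lambda(W)<0$, choose a time $\tau$ at which that equation contracts all spreads by $1/2$. Gronwall's inequality gives $\|\bar x(t+\tau)\|\le\|\bar x(t)\|/2+o(1)$. Hence the spread of the enlarged network tends to zero for every solution. By Lemma~\ref{homog}, its exponent is negative. \hfill$\square$

\emph{Proof of Corollary~\ref{transient}.} Rescale time so that $h$ has rational slopes. Suppose that $A(n)$ bounds the amplification in every stable network on $n$ nodes with weights in $\{-1,0,1\}$. Given $\mathcal M$, construct the network of Theorem~\ref{main}(ii) and run two searches in parallel.

The first looks for a positive integer time at which the flow maps the unit sphere of the spread into the open ball of radius $1/2$. When true, this can be verified by numerical integration on a finite net, because a Lipschitz constant is known. The search succeeds exactly when $\mathcal M$ is mortal.

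The second looks for a rational initial condition and a positive integer time with amplification strictly greater than $A(n)$. It succeeds when $\mathcal M$ is immortal. By assumption, it cannot succeed when $\mathcal M$ is mortal.

Exactly one search terminates. This decides immortality and contradicts Hooper's theorem. \hfill$\square$

\end{document}
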